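# Analyzing Count-Min Sketch Adam via Bin Sizes

Claude

*Autonomous unpublished manuscript*

## Abstract

Adaptive optimizers such as Adam keep a second-moment estimate for every parameter. Spring, Kyrillidis, Mohan and Shrivastava store these estimates in a Count-Min Sketch, and bound the squared gradient norm by the usual rate plus a sketching error. However, their proof has to follow the error of the sketch through every iteration. We give a half-page proof that never measures this error. It consists of a completed square, a count of bin sizes, and a split into two cases. The proof yields the theorem with no additive sketching error, no condition on the decay rate, and a depth independent of the number of steps.

## 1 Introduction

As models grow, the state of the optimizer takes up a large part of the memory available for training. Spring et al. [1] reduce this cost by hashing the state into a small array of counters. Their main theorem says that Adam without momentum still reaches a neighborhood of a stationary point when its second moment is stored in this way.

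One obstacle in the analysis is that the step size depends on the gradient it multiplies. Following Zaheer et al. [2], the proof in [1] replaces the step size with one computed from the previous iteration. It must then bound the change in the sketched estimate at every step. This takes three lemmas and a long chain of inequalities, and it produces the additive error term.

We make no such replacement. A standard descent argument, in the form closest to Guo et al. [3], controls a weighted gradient norm for arbitrary non-negative second-moment estimates. To remove the weights, we only need to know how many coordinates share a bin. The entire proof is Theorem A.1 and Lemma A.1 in the Appendix. The material after them concerns explicit constants and a variant of the algorithm.

## 2 Count-Min Sketch and Streaming Setting

A Count-Min Sketch [4] summarizes a non-negative vector $z\in\mathbb R^d$ with $r$ rows of $w$ counters. We call $r$ the depth and $w$ the width. The rows use independent hash functions $h_1,\dots,h_r:[d]\to[w]$ with
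$$\Pr[h_j(i)=h_j(k)]\le 1/w\qquad (i\ne k).$$
Write $B_j(i)=\{k:h_j(k)=h_j(i)\}$ for the bin of coordinate $i$ in row $j$. Each counter holds the sum of $z$ over its bin, and a query returns
$$\hat z_i=\min_{j\in[r]}\sum_{k\in B_j(i)}z_k. \tag{1}$$
The counters are linear in $z$, so they can be maintained under additions and rescalings without storing $z$.

**Count-Min Sketch Error:** The usual guarantee $\hat z_i\le z_i+\epsilon_1\|z\|_1$ concerns a vector chosen independently of the hash functions. In an optimizer, earlier queries influence later gradients, so this independence fails. We use a bound that holds for all non-negative vectors at once.

## 3 Intuition

**Collisions only shorten steps:** Whatever the sketch returns, each coordinate has a positive step size with a fixed upper bound. Such a step lowers the objective by a weighted squared gradient norm, up to a cost proportional to the squared noise. This holds on every sample path, so the dependence between step size and gradient does not matter.

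**A very short step requires large noise:** If a bin holds few coordinates, their true gradients cannot make its counter large. Therefore, either the step size is bounded below, or the noise in the bins exceeds the true gradient. In the second case, we bound the gradient by that noise.

## 4 Count-Min Sketch Optimizer

We study the update rule analyzed in [1, Appendix]. Fix $\eta,\epsilon>0$, $\beta_2\in[0,1)$ and $x_0\in\mathbb R^d$, and let $v_{-1}=0$. Given a stochastic gradient $g_t$ at $x_t$, Count-Min Sketch Adam with $\beta_1=0$ sets
$$v_t=\beta_2v_{t-1}+(1-\beta_2)g_t^2,\qquad x_{t+1,i}=x_{t,i}-\eta\,\frac{g_{t,i}}{\sqrt{\hat v_{t,i}}+\epsilon}, \tag{2}$$
where $\hat v_t$ is the estimate (1) of $v_t$. Squares of vectors and inequalities between vectors are taken entrywise. The pseudocode in [1] decays the counters differently, and Remark A.3 covers that rule as well.

## 5 Theoretical Analysis

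As in [1], let $f$ be $L$-smooth with $|\partial_if|\le G_i$, and let $g_t$ be unbiased with variance at most $\sigma^2$. Probabilities refer to the hash functions. Expectations refer to the stochastic gradients, with the hash functions fixed. Given $\epsilon_1>0$ and $\delta\in(0,1)$, put
$$G=\max_iG_i,\qquad \Delta=f(x_0)-\inf f,\qquad \kappa=1+\epsilon_1d,\qquad N_T=\frac1T\sum_{t=0}^{T-1}\mathbb E\|\nabla f(x_t)\|^2 .$$

The main theorem of [1] assumes $\eta\le\epsilon/(2L)$, $\sqrt{1-\beta_2}\le\epsilon/(4G)$, width $\Theta(1/\epsilon_1)$ and depth $\Theta(\log(dT/\delta))$. It states that, with probability $1-\delta$,
$$\min_t\mathbb E\|\nabla f(x_t)\|^2\le\mathcal O\Big(\frac{\Delta}{\eta T}+\sigma^2+\epsilon_1M\Big),\qquad M=\frac{G\sqrt{1-\beta_2}}{\epsilon^2}\,d\sum_iG_i^2. \tag{3}$$
The hidden constant depends on $G$, $\epsilon$ and $\epsilon_1d$; see (5) below. Since the minimum is at most $N_T$, the next theorem implies (3).

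**Theorem 5.1.** *Let $\eta\le\epsilon/L$, $w\ge16/\epsilon_1$ and $r\ge\log_2(d/\delta)$. With probability at least $1-\delta$, for every $T\ge1$,*
$$N_T\le\big(3G\sqrt\kappa+\epsilon\big)\Big(\frac{2\Delta}{\eta T}+\frac{\sigma^2}{\epsilon}\Big)+\sigma^2. \tag{4}$$

All proofs are deferred to the Appendix. To compare constants, we record the inequality that ends the proof in [1], written for $T$ iterates:
$$N_T\le2\big(G\sqrt{\beta_2\epsilon_1d}+\epsilon\big)(X+\epsilon_1M),\qquad X=\frac{\Delta}{\eta T}+\frac{2\kappa G\sqrt{1-\beta_2}+L\eta}{2\epsilon^2}\,\sigma^2. \tag{5}$$

**Discussion:** Suppose $\epsilon_1d\ge2$, as is the case whenever our sketch saves memory. Under the hypotheses of [1], the coefficients of $\Delta/(\eta T)$ in (4) and (5) have the same order for $\beta_2\ge1/2$. At the largest permitted $\eta$ and $1-\beta_2$, with $\epsilon\le G$, the coefficient of $\sigma^2$ in (4) is smaller by a factor of order $\kappa$. The growth of the leading constant with $\epsilon_1d$ is unavoidable (Remark A.2). When $\sigma=0$, the bound (4) tends to zero for every fixed width, while (3) stops at $\epsilon_1M$.

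Inequality (5) contains one feature that the statement (3) does not: its noise term shrinks as $\eta\to0$ and $\beta_2\to1$. Its derivation uses coordinate-wise variance bounds. It also uses $v_{t,i}\le G^2$, which presumes that the stochastic gradients are bounded. Under those conditions, a short supplement to our proof recovers this feature too.

**Theorem 5.2.** *In the setting of Theorem 5.1, suppose also that $|g_{t,i}|\le G$ and that $g_{t,i}$ has conditional variance at most $\sigma_i^2$, where $\sum_i\sigma_i^2=\sigma^2$. Put $R=G\sqrt\kappa$. With probability at least $1-\delta$, for every $T\ge1$,*
$$N_T\le(R+\epsilon)\Big(\frac{2\Delta}{\eta T}+\frac{R\sqrt{1-\beta_2}+L\eta}{\epsilon^2}\,\sigma^2\Big). \tag{6}$$

This implies (5) exactly when $\epsilon_1d\ge2$. For small $\epsilon_1d$, the leading factor of (5) needs a correction, and we obtain the corrected bound up to a factor $3/2$ (Remarks A.1 and A.2).

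## 6 Related Work

**Count-Sketch Optimizers:** The only earlier proof of (3) that we know of is the one in [1], which adapts [2]. Two of its steps need further justification. It applies the Count-Min guarantee to $v_t$, which depends on the hash functions. Also, its Lemma A.2 subtracts an upper bound on $\hat v_{t-1,i}$ where a lower bound is required. Our proof uses neither step.

**Pathwise Descent:** Completing the square in the smoothness inequality is a known technique; see, for example, Li et al. [5]. The closest version is [3, Lemma 5], which treats Adam-type step-size factors lying in a fixed interval $[c_l,c_u]$, with $c_l>0$ and $\eta L\le c_l/(2c_u^2)$. That lemma does not give (3), because bounded variance supplies no such $c_l$. Even with bounded stochastic gradients and our bin-size bound, it requires $\eta\le\epsilon^2/(2L(R+\epsilon))$, a smaller range than the theorem allows. We keep the weights inside the sum and remove them afterwards.

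**Surrogate Step Sizes:** The proof of Theorem 5.2 uses the surrogate $\beta_2v_{t-1}$ of [2]. Summing the gap between the surrogate and true step sizes over time is an idea used by Wang et al. [6] for AdaGrad and by Zhang et al. [7] for RMSProp. The variance bound in that proof is a case of the Bhatia–Davis inequality [8].

**Shared Second Moments:** SM3 [9] takes a minimum over shared accumulators and is analyzed for convex losses. AdamPM [10] averages second moments over fixed groups and is analyzed under bounded true gradients and bounded variance. Our Lemma A.1 shows that a Count-Min query is at most a multiple of a fixed averaging operator.

**Count-Sketch:** Lemma A.1 combines the Markov argument of [4] with the majority-of-rows argument of [11]. We apply them to bin sizes, which do not depend on the input. Cohen et al. [12] show that adaptive inputs can defeat the usual Count-Sketch guarantees.

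## 7 Conclusion and Future Work

The convergence theorem for Count-Min Sketch Adam needs only an upper bound on the size of most bins. The accuracy of the sketch plays no role. For the same reason, the theorem does not explain why an accurate second moment helps in practice. It would be useful to have a bound that improves under the power-law behavior observed in [1], and an equally short analysis with a sketched first moment.

## References

[1] R. Spring, A. Kyrillidis, V. Mohan, A. Shrivastava. Compressing gradient optimizers via count-sketches. ICML 2019. Statement numbers refer to arXiv:1902.00179.

[2] M. Zaheer, S. Reddi, D. Sachan, S. Kale, S. Kumar. Adaptive methods for nonconvex optimization. NeurIPS 2018.

[3] Z. Guo, Y. Xu, W. Yin, R. Jin, T. Yang. A novel convergence analysis for algorithms of the Adam family and beyond. arXiv:2104.14840v4, 2022.

[4] G. Cormode, S. Muthukrishnan. An improved data stream summary: the count-min sketch and its applications. Journal of Algorithms 55 (2005), 58–75.

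[5] Z. Li, H. Bao, X. Zhang, P. Richtárik. PAGE: A simple and optimal probabilistic gradient estimator for nonconvex optimization. ICML 2021.

[6] B. Wang, H. Zhang, Z.-M. Ma, W. Chen. Convergence of AdaGrad for non-convex objectives: simple proofs and relaxed assumptions. COLT 2023.

[7] Q. Zhang, Y. Zhou, S. Zou. Convergence guarantees for RMSProp and Adam in generalized-smooth non-convex optimization with affine noise variance. TMLR 2025. arXiv:2404.01436.

[8] R. Bhatia, C. Davis. A better bound on the variance. American Mathematical Monthly 107 (2000), 353–357.

[9] R. Anil, V. Gupta, T. Koren, Y. Singer. Memory-efficient adaptive optimization. NeurIPS 2019. arXiv:1901.11150.

[10] X. Ji, L. Xu, J. An, J. Luo, W. Wu, L. Huang. AdamPM: Memory-efficient LLM optimization via moment pooling. arXiv:2610.24598, 2026.

[11] M. Charikar, K. Chen, M. Farach-Colton. Finding frequent items in data streams. ICALP 2002.

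[12] E. Cohen, X. Lyu, J. Nelson, T. Sarlós, M. Shechner, U. Stemmer. On the robustness of CountSketch to adaptive inputs. ICML 2022. arXiv:2202.13736.

## A Appendix

**Assumptions:**

1. The gradient of $f$ is $L$-Lipschitz, and $\Delta<\infty$. In particular, $f(y)\le f(x)+\langle\nabla f(x),y-x\rangle+\frac L2\|y-x\|^2$.
2. For all $x$ and $i$, we have $|\partial_if(x)|\le G_i\le G$.
3. Let $\mathbb E_t$ denote expectation given the hash functions and $g_0,\dots,g_{t-1}$. The noise $\xi_t=g_t-\nabla f(x_t)$ satisfies $\mathbb E_t\xi_t=0$ and $\mathbb E_t\|\xi_t\|^2\le\sigma^2$.

**Notation:** Let $p_{t,i}=\partial_if(x_t)$ and $a_{t,i}=1/(\sqrt{\hat v_{t,i}}+\epsilon)$. We omit the subscript $(t,i)$ when it is clear, so that $g=p+\xi$ and $0<a\le1/\epsilon$. Sums over $t$ run from $0$ to $T-1$ unless marked otherwise.

**Theorem A.1 (Theorem 5.1).** *Let $\eta\le\epsilon/L$, $w\ge16/\epsilon_1$, $r\ge\log_2(d/\delta)$ and $K=3G\sqrt\kappa+\epsilon$. With probability at least $1-\delta$, for every $T\ge1$,*
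$$N_T\le K\Big(\frac{2\Delta}{\eta T}+\frac{\sigma^2}{\epsilon}\Big)+\sigma^2 .$$

*Proof.* Smoothness and $L\eta a\le1$ give
$$\frac2\eta\big(f(x_{t+1})-f(x_t)\big)\le\sum_ia\,(L\eta a\,g^2-2pg)\le\sum_ia\,(g^2-2pg)=\sum_ia\,(\xi^2-p^2). \tag{7}$$
Summing over $t$ and using $a\le1/\epsilon$, we have on every sample path
$$\sum_{t,i}a\,p^2\le\frac{2\Delta}\eta+\frac1\epsilon\sum_t\|\xi_t\|^2. \tag{8}$$

To remove the weights $a$, take the matrix $W$ from Lemma A.1 below and average the squared noise:
$$n_t=(1-\beta_2)\sum_{s=0}^t\beta_2^{\,t-s}\,W\xi_s^2 .$$
The weights in time sum to at most $1$, and so does each row and column of $W$. The column sums give $\mathbb E\sum_in_{t,i}\le\sigma^2$. The row sums and $g^2\le2G^2+2\xi^2$ give
$$\hat v_{t,i}\le2\kappa\,(Wv_t)_i\le4\kappa\,(G^2+n_{t,i}).$$
If $n\le G^2$, then $\sqrt{\hat v}\le3G\sqrt\kappa$, so $Ka\ge1$. Otherwise $p^2\le G^2<n$. In both cases,
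$$p^2\le K\,a\,p^2+n .$$
Sum this over $t$ and $i$, apply (8), take expectations, and divide by $T$. ∎

**Lemma A.1.** *Let $w\ge16/\epsilon_1$ and $r\ge\log_2(d/\delta)$. Call a bin light if it holds at most $\kappa$ coordinates. With probability at least $1-\delta$, every coordinate lies in a light bin in at least $r/2$ rows. On this event there is a non-negative symmetric matrix $W$, determined by the hash functions, whose rows sum to at most $1$ and which satisfies $\hat z\le2\kappa Wz$ for all $z\ge0$.*

*Proof.* The expected number of other coordinates in $B_j(i)$ is at most $d/w\le\epsilon_1d/16$. By Markov's inequality, this bin fails to be light with probability at most $1/16$. The rows are independent, so it fails in more than $r/2$ rows with probability at most $2^r16^{-r/2}=2^{-r}\le\delta/d$. A union bound over $i$ proves the first claim.

Let $r\kappa W_{ik}$ be the number of rows in which $i$ and $k$ lie in the same light bin. Then $W$ is symmetric, and
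$$r\kappa\,(Wz)_i=\sum_{j:\,B_j(i)\text{ light}}\ \sum_{k\in B_j(i)}z_k .$$
For the all-ones vector, the right side is at most $r\kappa$. For any $z\ge0$, it is at least $(r/2)\hat z_i$ by (1). ∎

This completes the proof of the main theorem. Nothing below is needed for it.

**Proof of Theorem 5.2.** On the event of Lemma A.1, each coordinate has a light bin, so $\hat v_{t,i}\le R^2(1-\beta_2^{t+1})$. Put $\lambda=L\eta/\epsilon\le1$. Using $L\eta a\le\lambda$ in the first inequality of (7) gives
$$\frac2\eta\big(f(x_{t+1})-f(x_t)\big)\le\sum_ia\,\big(-p^2+\lambda\xi^2+(1-\lambda)(\xi^2-g^2)\big). \tag{9}$$
Let $b=1/(\sqrt{\beta_2\hat v_{t-1,i}}+\epsilon)$, which is known before $g_t$ is drawn, and let $m=\mathbb E_ta$. Since $v_t\ge\beta_2v_{t-1}$, formula (1) gives $a\le b$. Hence $\mathbb E_t(a-m)^2\le m(b-m)$. By Cauchy–Schwarz and the AM–GM inequality,
$$\mathbb E_t[a(\xi^2-g^2)]=-mp^2-2p\,\mathbb E_t[(a-m)\xi]\le-mp^2+2|p|\sigma_i\sqrt{m(b-m)}\le\sigma_i^2\,\mathbb E_t[b-a].$$
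Fix $i$ and let $D_t=\hat v_{t,i}-\beta_2\hat v_{t-1,i}\ge0$. Then $b-a\le\sqrt{D_t}/\epsilon^2$, and the bound on $\hat v_{t,i}$ gives
$$\sum_tD_t=\hat v_{T-1,i}+(1-\beta_2)\sum_{t=0}^{T-2}\hat v_{t,i}\le T(1-\beta_2)R^2 .$$
By Cauchy–Schwarz, $\sum_t(b-a)\le TR\sqrt{1-\beta_2}/\epsilon^2$. Summing (9) and taking expectations now yields
$$\mathbb E\sum_{t,i}a\,p^2\le\frac{2\Delta}\eta+\frac{T\lambda\sigma^2}\epsilon+\frac{TR\sqrt{1-\beta_2}\,\sigma^2}{\epsilon^2}.$$
Since $a\ge1/(R+\epsilon)$, this proves (6). ∎

**Remark A.1 (Recovering (5)).** Suppose $\epsilon_1d\ge2$, and put $S=G\sqrt{\epsilon_1d}$. Apply Theorem 5.2 with $\epsilon_1/2$, that is, with width at least $32/\epsilon_1$. Then $R\le S$, and so $N_T\le2(S+\epsilon)X$. Using $N_T\le\sum_iG_i^2$, $S\le G\epsilon_1d$ and $1-\sqrt{\beta_2}\le\sqrt{1-\beta_2}$, we get
$$\frac{N_T}{\sqrt{\beta_2}\,S+\epsilon}\le\frac{N_T}{S+\epsilon}+\frac{(1-\sqrt{\beta_2})\,S\,N_T}{\epsilon^2}\le2X+\epsilon_1M,$$
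which implies (5).

The leading factor of (5) omits a coordinate's own contribution to its counter. It should contain $\kappa$ in place of $\epsilon_1d$, and this matters when $\epsilon_1d$ is small. For $\epsilon_1d<2$, the hypothesis $\sqrt{1-\beta_2}\le\epsilon/(4G)$ gives $R\le\sqrt{\beta_2}\,R+\epsilon/2$. Thus (6) gives the corrected bound up to a factor $3/2$.

**Remark A.2 (The hidden constant).** Any constant $C$ in (3) that is independent of $T$, $x_0$ and $\beta_2$ satisfies
$$C\ge G\max\big\{1,\sqrt{d/(rw)}\big\}.$$
To see this, use exact gradients and $f(x)=G\phi(y)$, where $y=\sum_ix_i$, $\phi(y)=y^2/2$ for $|y|\le1$, and $\phi(y)=|y|-1/2$ otherwise. As long as $y\ge1$, every partial derivative equals $G$, and $\hat v_{t,i}=G^2\ell_i(1-\beta_2^{t+1})$ with $\ell_i=\min_j|B_j(i)|$.

Counting bins gives $\sum_i1/\ell_i\le\min\{d,rw\}$, so $\sum_i\ell_i^{-1/2}\le c:=\sqrt{d\min\{d,rw\}}$. Therefore step $t$ lowers $y$ by at most $\eta c(1-\beta_2^{t+1})^{-1/2}$. Start from $y=1+\eta c\sum_t(1-\beta_2^{t+1})^{-1/2}$. Then $\|\nabla f(x_t)\|^2=dG^2$ throughout, while $\Delta/(\eta T)\to Gc$ as $T\to\infty$. Letting $\beta_2\to1$ afterwards sends $M$ to zero and gives $C\ge dG/c$, as claimed.

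In particular, for $w=\Theta(1/\epsilon_1)$, the factor $G\sqrt\kappa$ in (4) is optimal up to $\mathcal O(\sqrt r)$. The same example shows that the uncorrected (5) fails when $\epsilon<G/2$ and $\epsilon_1d$ is small enough.

**Remark A.3 (The pseudocode).** Consider Algorithm 4 of [1] with $\beta_1=0$ and, as in their theorem, no bias correction. It treats the coordinates one at a time. It reads the minimum $q$ of a coordinate's counters, adds $(1-\beta_2)(g^2-q)$ to each, and uses the new minimum $\hat v=\beta_2q+(1-\beta_2)g^2$. Coordinates with $g=0$ may be skipped, and for these we set $q=\hat v=0$.

The counters stay non-negative, and each row sums to $(1-\beta_2)\sum_{t,i}(g^2-q)$. Hence $\sum_{t,i}\hat v\le\sum_{t,i}g^2$. Splitting according to whether $\hat v\le2G^2$ gives
$$p^2\le(\sqrt2\,G+\epsilon)\,a\,p^2+\hat v/2 .$$
Inequality (8) holds for any non-negative $\hat v$, and $\mathbb E\|g_t\|^2\le\mathbb E\|\nabla f(x_t)\|^2+\sigma^2$. Summing and moving $N_T/2$ to the left, we obtain
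$$N_T\le2(\sqrt2\,G+\epsilon)\Big(\frac{2\Delta}{\eta T}+\frac{\sigma^2}\epsilon\Big)+\sigma^2 .$$
So (3) also holds for this rule, for every choice of hash functions.
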